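\documentclass[12pt,a4paper]{book}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\def\R{\mathbb{R}}
\def\ns{{\mathcal{N}_{\Phi}(\Omega)}}
\def\hs{{\mathcal{N}_{\Phi}(X)}}
\def\Pw{{\mathcal{P}}}
\def\F{{\mathcal{F}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[chapter]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{defin}{Definition}[chapter]
\newtheorem{remark}{Remark}[chapter]
\newenvironment{pf}{\par\noindent\textbf{Proof:}}{\hfill\qedsymbol\par\medskip}

\title{Optimal weighted SVD bases\\ in the uniform norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\chapter*{Abstract}
We ask whether the nodes and weights of a weighted SVD basis can be chosen so that its truncation to $M$ terms is the best linear method of rank $M$, in the uniform norm, on the unit ball of the native space. For totally positive kernels on compact subsets of the line the answer is yes, if probability measures are admitted as weights. The squared linear width is then exactly the maximum of an eigenvalue tail. For the Gaussian $e^{-\varepsilon^2(x-y)^2}$ on $[-1,1]$ the optimal measure is a unique finite rule. It has $M+1$ nodes if $M\geqslant C\varepsilon^2$ and more if $M\leqslant c\,\varepsilon^2$, with absolute constants $c,C>0$. In the plane exact optimality can fail. For all continuous, strictly positive definite kernels on compact sets we bound the loss by an explicit factor.

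\tableofcontents

\chapter*{Introduction}
\addcontentsline{toc}{chapter}{\numberline{}Introduction}
Kernel methods recover a function on a compact set $\Omega\subset\R^n$ by combining translates of a positive definite kernel $\Phi$. The \textit{weighted SVD basis} of \cite{San,DS} is obtained by choosing $N$ nodes with positive weights and diagonalizing the weighted kernel matrix. Keeping its first $M$ elements gives a weighted least-squares approximant $\Lambda_M$.

In those works the nodes and weights form a cubature rule for the Lebesgue measure. The basis then imitates the Mercer eigenfunctions, which span optimal spaces for $L_2(\Omega)$ \cite{SS}. However, the construction accepts any positive weights, and its basic error estimate is pointwise. This suggests a question:
\begin{quote}
\textit{Can the nodes and weights be chosen so that $\Lambda_M$ is the best method of rank $M$ in the uniform norm?}
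\end{quote}
The competitors are all linear methods of rank $M$, including those that use arbitrary functionals instead of function values. Their least worst-case error on the unit ball of the native space is the \textit{linear width} $a_M$.

For continuous, strictly positive definite kernels we prove the following.
\begin{itemize}
\item Let $\Omega\subset\R$ and let $\Phi$ be totally positive, as are the Gaussian and the Mat\'ern kernels of half-integer order. Then $\Lambda_M$ is exactly optimal for a suitable probability measure $\mu$, and
\[
a_M^2=\max_\mu\sum_{j>M}\lambda_j(\mu),
\]
where $\lambda_j(\mu)$ are the eigenvalues of the kernel with respect to $\mu$. The optimal space is unique, and finite rules come arbitrarily close to $a_M$ (Theorem \ref{th:tp}).
\item For the Gaussian on $[-1,1]$ with shape parameter $\varepsilon$, exactly one measure is optimal, and it is a finite rule. It is never a Gauss--Legendre rule. It has $M+1$ nodes, the least possible number, if $M\geqslant180000\,\varepsilon^2$. It has more if $M\leqslant c\,\varepsilon^2$, for an absolute constant $c>0$ (Theorem \ref{th:gauss}). In the first range, a best method of rank $M$ therefore needs only $M+1$ function values.
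\item In the plane exact optimality can fail, already on three points (Proposition \ref{pr:triangle}). In every dimension, for $m\leqslant M<N$, some rule with at most $N$ nodes gives an error of at most
\[
\left(\frac{N+1}{N-M}\cdot\frac{M+1}{M+1-m}\right)^{1/2}a_m
\]
(Theorem \ref{th:general}).
\end{itemize}

The inequality $a_M^2\geqslant\sum_{j>M}\lambda_j(\mu)$ is due to Ismagilov \cite{Ism}; see also \cite{OP,KWW}. It is known to be an equality when a leading eigenspace has a constant Power Function, which happens by symmetry in periodic problems \cite{CKS}. Comparisons between widths and spectra that hold up to constants, under further assumptions, are given in \cite{KPUU,Tak}. The classical theory of totally positive kernels gives exact widths from $L_p$ to $L_q$ in cases where $q\leqslant p$ \cite{Pin}, whereas our problem corresponds to $p=2$, $q=\infty$. For the Gaussian on an interval, upper and lower bounds for sampling methods are proved in \cite{KS}. To our knowledge, neither the equality above for totally positive kernels nor the description of the optimal Gaussian method was known.

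The third result is closest to the recent papers \cite{NPU,NU}. They compare kernel interpolation with the widths, and \cite{NU} obtains a sharp bound from determinant-maximizing nodes. Our addition is to separate the rank from the number of nodes. Other borrowed ideas are credited where they are used.

Chapter \ref{ch:setting} fixes the notation. Chapter \ref{ch:general} contains the results valid for all kernels. Chapter \ref{ch:optimal} treats totally positive kernels and then the Gaussian. Chapter \ref{ch:examples} works out three examples, and the last chapter lists what remains open.

\chapter{Kernels, weights and widths}\label{ch:setting}
This chapter recalls the weighted SVD basis, in a form that allows general measures, and the benchmark against which we test it. Background on native spaces can be found in \cite{Wen}.

\section{Weighted SVD bases}
Throughout, $M\geqslant1$, the set $\Omega\subset\R^n$ is compact and has more than $M$ points, and $\Phi$ is continuous, symmetric and strictly positive definite. We write $k_x=\Phi(\cdot,x)\in\ns$. For a finite set $X$, we denote by $A_X$ its kernel matrix and by $\hs$ the span of the $k_x$ with $x\in X$.

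For a Borel probability measure $\mu$ on $\Omega$, define on $\ns$
\[
T_\mu f=\int_\Omega f(y)\,k_y\,d\mu(y),\qquad\text{that is,}\qquad T_\mu=\int_\Omega k_y\otimes k_y\,d\mu(y).
\]
This is a positive operator with trace $\int\Phi(y,y)\,d\mu(y)$. Its rank is the number of points of $\supp\mu$, possibly infinite. Its nonzero eigenvalues are those of the integral operator with kernel $\Phi$ on $L_2(\mu)$. Since $y\mapsto k_y\otimes k_y$ is continuous in trace norm, weak convergence of measures implies convergence of $T_\mu$ in trace norm.

Let $\lambda_1(\mu)\geqslant\lambda_2(\mu)\geqslant\dots\geqslant0$ be the eigenvalues. Let $u_1,u_2,\dots$ be $\Phi$-orthonormal eigenfunctions for the positive ones.

\begin{defin}[Leading space]
A leading space of $\mu$ is the span of $u_1,\dots,u_M$, or of all the $u_j$ if there are fewer than $M$. The truncated approximant $\Lambda_M$ is the $\Phi$-orthogonal projection onto it.
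\end{defin}

A finitely supported measure $\mu=\sum_iw_i\delta_{x_i}$ is called a \textit{rule}. For a rule, the $u_j$ are the weighted SVD basis of \cite{San}, and the $\lambda_j$ are the eigenvalues $\sigma_j^2$ of $\sqrt W A_X\sqrt W$, with $W=\diag(w_i)$. Moreover
\[
\Lambda_M[f]=\sum_{j\leqslant M}\frac1{\sigma_j^2}\Big(\sum_iw_if(x_i)u_j(x_i)\Big)u_j ,
\]
so only the values of $f$ at the nodes are used. Rescaling the weights does not change $\Lambda_M$, which is why we normalize their sum to one.

\section{Linear widths}
The \textit{Power Function} of a finite-dimensional space $V\subset\ns$ is
\[
\Pw_V(x)=\operatorname{dist}(k_x,V)=\sup\{|f(x)|:\ f\perp V,\ \|f\|_\Phi\leqslant1\}.
\]
If $v_1,\dots,v_r$ is an orthonormal basis of $V$, then $\Pw_V(x)^2=\Phi(x,x)-\sum_jv_j(x)^2$. For $V=\hs$ we write $\Pw_X$.

The orthogonal projection $\Pi_V$ has worst-case uniform error $\|\Pw_V\|_\infty$ on the unit ball. No method that sees only $\Pi_Vf$ does better, because it cannot distinguish $f$ from $-f$ when $f\perp V$. Hence
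\[
a_M:=\inf_{\operatorname{rank}L\leqslant M}\ \sup_{\|f\|_\Phi\leqslant1}\|f-Lf\|_\infty=\inf_{\dim V\leqslant M}\|\Pw_V\|_\infty ,
\]
where $L:\ns\to\mathcal C(\Omega)$ is linear and bounded. A space attaining the last infimum is called \textit{optimal}. A measure is called optimal if it has an optimal leading space.

Put $\tau_M(\mu)=\sum_{j>M}\lambda_j(\mu)$.

\begin{prop}[Ismagilov's bound]\label{pr:ism}
If $\dim V\leqslant M$, then
\[
\int_\Omega\Pw_V^2\,d\mu\geqslant\tau_M(\mu),
\]
with equality for leading spaces. If $\lambda_M(\mu)>\lambda_{M+1}(\mu)$, the leading space is unique and is the only case of equality. In particular $a_M^2\geqslant\tau_M(\mu)$.
\end{prop}
\begin{pf}
The integral equals $\tr\big((I-\Pi_V)T_\mu\big)$, so this is Ky Fan's maximum principle.
\end{pf}

Thus $\tau_M$ is a minimum of linear functions of $\mu$, and is concave. It is also weakly continuous, so it has maximizers. It is positive exactly when $\supp\mu$ has more than $M$ points, and so every maximizer has this property.

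\chapter{General kernels}\label{ch:general}
We first show that a spectral gap at a maximizer of $\tau_M$ is enough for exact optimality. We then bound the loss when nothing is known about gaps.

\section{Characterization by the Power Function}
The next statement is modelled on the equivalence theorem of optimal design \cite{KW}. The role of the gap is familiar from eigenvalue optimization \cite{OW}.

\begin{prop}[Equivalence]\label{pr:equiv}
Let $V$ be a leading space of $\mu$.
\begin{enumerate}
\item If $\Pw_V$ attains its maximum at every point of $\supp\mu$, then $V$ is optimal and $a_M^2=\tau_M(\mu)$.
\item If $\mu$ maximizes $\tau_M$ and $\lambda_M(\mu)>\lambda_{M+1}(\mu)$, then $\Pw_V$ attains its maximum at every point of $\supp\mu$, and $V$ is the only optimal space.
\end{enumerate}
\end{prop}
\begin{pf}
In the first case $a_M^2\leqslant\|\Pw_V\|_\infty^2=\int\Pw_V^2\,d\mu=\tau_M(\mu)\leqslant a_M^2$.

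In the second case fix $x\in\Omega$. For $0<t<1$ let $V_t$ be a leading space of $\mu_t=(1-t)\mu+t\delta_x$. By Proposition \ref{pr:ism},
\begin{align*}
\tau_M(\mu)\geqslant\tau_M(\mu_t)&=(1-t)\int\Pw_{V_t}^2\,d\mu+t\,\Pw_{V_t}(x)^2\\
&\geqslant(1-t)\,\tau_M(\mu)+t\,\Pw_{V_t}(x)^2 .
\end{align*}
Hence $\Pw_{V_t}(x)^2\leqslant\tau_M(\mu)$. Because of the gap, $\Pi_{V_t}\to\Pi_V$ in norm as $t\to0$. So $\Pw_V^2\leqslant\tau_M(\mu)$ on $\Omega$. The $\mu$-mean of $\Pw_V^2$ is $\tau_M(\mu)$, and therefore equality holds on $\supp\mu$.

Finally, an optimal space $V'$ satisfies $\int\Pw_{V'}^2\,d\mu\leqslant a_M^2=\tau_M(\mu)$. This forces $V'=V$.
\end{pf}

\section{Error bounds}
Without a gap we maximize a different function of the spectrum, which is linear in the small eigenvalues and logarithmic in the large ones. A function of this type was introduced by Nikolov \cite{Nik}. The exchange of nodes used below is standard for determinants \cite{MSTX}.

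Fix $t>0$. Let $\psi(u)=u$ for $u\leqslant1$ and $\psi(u)=1+\log u$ for $u\geqslant1$. For a positive operator $S$ of finite rank, with eigenvalues $s_j$, put
\[
\Psi(S)=\sum_j\psi(s_j/t),\qquad d(S)=\sum_j\min(s_j/t,1),
\]
and $\ell_S(v)=\big(\max(S,t)^{-1}v,v\big)_\Phi$.

\begin{lemma}[Rank-one updates]\label{le:update}
If $S\pm v\otimes v\geqslant0$ and $1\pm\ell_S(v)>0$, then
\[
\Psi(S\pm v\otimes v)\geqslant\Psi(S)+\log\big(1\pm\ell_S(v)\big).
\]
\end{lemma}
\begin{pf}
By scaling we take $t=1$. We work in a space of finite dimension $r$ that contains $v$ and the range of $S$. Let $D=\max(S,1)-S\geqslant0$. Comparing eigenvalues gives
\[
\Psi(S)=\log\det(S+D)+r-\tr D .
\]
Let $S'=S\pm v\otimes v$ and $\Theta=\max(S',1)^{-1}\leqslant I$. Then $\Psi(S')=\tr(\Theta S')-\log\det\Theta$. The operator $S'+D$ is positive definite, and $\log u\leqslant u-1$ gives
\[
\log\det\big(\Theta(S'+D)\big)\leqslant\tr\big(\Theta(S'+D)\big)-r\leqslant\tr(\Theta S')+\tr D-r .
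\]
Thus $\Psi(S')\geqslant\log\det(S'+D)+r-\tr D$. It remains to note that $\det(S'+D)=(1\pm\ell_S(v))\det(S+D)$.
\end{pf}

\begin{theorem}[General error bound]\label{th:general}
For each $N>M$ there is a rule with at most $N$ nodes, whose weights are multiples of $1/N$, such that each of its leading spaces $V$ satisfies
\[
\|\Pw_V\|_\infty^2\leqslant\frac{N+1}{N-M}\ \min_{0\leqslant m\leqslant M}\frac{M+1}{M+1-m}\,a_m^2 .
\]
\end{theorem}
\begin{pf}
Let $m$ attain the minimum, and set $t=(N+1)a_m^2/(M+1-m)>0$. For a tuple $Z\in\Omega^r$, with repetitions allowed, let $S_Z=\sum_ik_{z_i}\otimes k_{z_i}$. By Proposition \ref{pr:ism},
\begin{equation}\label{eq:dim}
d(S_Z)\leqslant m+\frac{r\,a_m^2}{t}=m+\frac{r}{N+1}(M+1-m).
\end{equation}
Choose $X\in\Omega^N$ that maximizes $\Psi(S_X)$, and write $S=S_X$. Given $x\in\Omega$, let $S^+=S+k_x\otimes k_x$. The numbers $\ell_{S^+}(k_z)$, for $z$ running through the tuple $(X,x)$, add up to $d(S^+)\leqslant M+1$. So one of them is at most $(M+1)/(N+1)$. We remove that point and apply Lemma \ref{le:update} twice:
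\[
\Psi(S)\geqslant\Psi(S^+-k_z\otimes k_z)\geqslant\Psi(S)+\log\big(1+\ell_S(k_x)\big)+\log\frac{N-M}{N+1}.
\]
Hence $\ell_S(k_x)\leqslant(M+1)/(N-M)$.

Let $V$ be a leading space of the rule $\frac1N\sum_i\delta_{x_i}$. By \eqref{eq:dim} we have $d(S)<M+1$, so the $(M+1)$-th eigenvalue of $S$ is less than $t$. Therefore $\max(S,t)=tI$ on $V^\perp$, and $\Pw_V(x)^2\leqslant t\,\ell_S(k_x)$.
\end{pf}

\begin{remark}
With $4m-1$ nodes and $2m-1$ terms the error is at most $2a_m$. With $2M+1$ nodes and $M$ terms it is at most $\sqrt{2(M+1)}\,a_M$. For comparison, Novak's bound for methods with $M$ samples is $(M+1)a_M$, and it is sharp among reproducing kernel Hilbert spaces; see \cite[Section 1.1]{KPUU}.
\end{remark}

\begin{remark}
In a statement that covers every leading space, the factor $(M+1)/(M+1-m)$ cannot be lowered. Let $\Omega$ have $M+1$ points and kernel matrix $I$. There are orthogonal projections of rank $m$ with constant diagonal, so $a_m^2=(M+1-m)/(M+1)$. For any weights, the translates $k_x$ themselves form a weighted SVD basis, and its truncation has error $1$.
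\end{remark}

\chapter{Optimal weighted SVD bases}\label{ch:optimal}
This chapter contains the main results. On the line, total positivity provides the gap required by Proposition \ref{pr:equiv} for all measures at once. For the Gaussian we then show that the optimal measure is a rule, and we study its number of nodes.

\section{Definition and basic properties}
\begin{defin}[Totally positive kernel]
Let $\Omega\subset\R$. A continuous, symmetric, strictly positive definite kernel is called totally positive here if $\Phi>0$ and
\[
\det\big(\Phi(x_i,y_j)\big)_{i,j=1}^r\geqslant0
\]
for all $r$ and all $x_1<\dots<x_r$, $y_1<\dots<y_r$ in $\Omega$. It separates measures if $\int k_y\,d\nu(y)=0$ implies $\nu=0$ for every finite signed measure $\nu$ on $\Omega$.
\end{defin}

The functions $e^{-\varepsilon^2x^2}$ and $e^{-\varepsilon|x|}$ define totally positive kernels, and the property is preserved by convolution \cite{Kar}. This covers all Mat\'ern kernels of half-integer order, in particular the linear, quadratic and cubic ones of \cite{San}. These kernels also separate measures, since their Fourier transforms are positive.

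We use the criterion of Gantmacher and Krein \cite[Ch.~II]{GK}: \textit{if a nonsingular matrix has nonnegative minors and positive entries next to the diagonal, then some power of it has only positive minors.} The next lemma is also theirs in substance. We include the proof because our measures are arbitrary.

\begin{lemma}[Spectral gap]\label{le:gap}
Let $\Phi$ be totally positive and let $\supp\mu$ have at least $M$ points. Then $\lambda_M(\mu)>\lambda_{M+1}(\mu)$. Moreover $\det(u_j(x_i))_{i,j=1}^M$ is nonzero, and of constant sign, for $x_1<\dots<x_M$ in $\supp\mu$.
\end{lemma}
\begin{pf}
Let $E$ be the set of increasing $M$-tuples in $\supp\mu$, with the product measure. Every nonempty relatively open subset of $E$ has positive measure. The kernel $D(x,y)=\det(\Phi(x_i,y_j))\geqslant0$ defines on $L_2(E)$ the $M$-th exterior power of the integral operator. Its eigenvalues are the products $\lambda_{j_1}\cdots\lambda_{j_M}$ with $j_1<\dots<j_M$. The largest one is positive and has the eigenfunction $\det(u_j(x_i))$. It suffices to show that every eigenfunction $f$ for this eigenvalue has a strict constant sign. The eigenvalue is then simple, which means $\lambda_M>\lambda_{M+1}$.

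We may take $f$ continuous. Since $D\geqslant0$, the function $|f|$ also maximizes the Rayleigh quotient. So $f_+$ and $f_-$ satisfy the eigenvalue equation, at every point of $E$ by continuity. Consequently $f_+(y)>0$ and $D(x,y)>0$ imply $f_+(x)>0$.

Given $x,y\in E$, let $Z$ be the set of their coordinates. Some power of $A_Z$ has only positive minors. By the Cauchy--Binet formula, $x$ and $y$ are joined by a chain of tuples from $Z$ in which consecutive tuples have $D>0$. Hence $f_+$ is either zero or positive everywhere, and the same holds for $f_-$.
\end{pf}

The case $M=1$, together with $u_1=\lambda_1^{-1}T_\mu u_1$ and $\Phi>0$, shows that $u_1$ can be taken positive on all of $\Omega$.

\section{Optimality and uniqueness}
\begin{theorem}[Exact optimality]\label{th:tp}
Let $\Omega\subset\R$ be compact, with more than $M$ points, and let $\Phi$ be totally positive.
\begin{enumerate}
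\item We have $a_M^2=\max_\mu\tau_M(\mu)$. There is exactly one optimal space $V$. It is the leading space of every maximizer $\mu$, and $\Pw_V=a_M$ on $\supp\mu$.
\item The infimum over all rules of the worst-case uniform error of $\Lambda_M$ is $a_M$.
\item If $\Phi$ separates measures, there is exactly one optimal measure $\mu_M$, and it is the only maximizer of $\tau_M$.
\end{enumerate}
\end{theorem}
\begin{pf}
A maximizer has more than $M$ points in its support. So the first part follows from Lemma \ref{le:gap} and Proposition \ref{pr:equiv}.

For the second part, approximate a maximizer weakly by rules. By the gap, the projections onto their leading spaces converge in norm to $\Pi_V$. The Power Functions then converge uniformly.

For the third part, let $\mu$ be a maximizer and let $\nu$ be optimal, so that $V$ is the leading space of both. Let $u>0$ be the first eigenfunction of $\nu$. Since $T_\mu$ maps $V$ onto itself, $T_\nu u=T_\mu f$ for some $f\in V$. Separation of measures gives $u\,d\nu=f\,d\mu$, and hence $\supp\nu\subset\supp\mu$. Therefore $\tau_M(\nu)=\int\Pw_V^2\,d\nu=a_M^2$, and $\nu$ is a maximizer.

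It remains to show that two maximizers $\mu,\nu$ coincide. By concavity $\rho=(\mu+\nu)/2$ is a maximizer too. Write $d\mu=h\,d\rho$. For $f\in V$ we have $T_\mu f\in V=T_\rho V$, so $hf$ agrees $\rho$-almost everywhere with an element of $V$. Thus multiplication by $h$ maps the $M$-dimensional space $V\subset L_2(\rho)$ into itself. If $p$ is the minimal polynomial of this map, then $p(h)u=0$. So $h$ takes finitely many values, up to a null set.

Suppose $h$ is not almost everywhere constant, and let $E$ be a level set with $0<\rho(E)<1$. The indicator of $E$ is a polynomial in $h$. Hence $V=V'\oplus V''$, where the elements of $V'$ vanish almost everywhere outside $E$ and those of $V''$ vanish almost everywhere on $E$. By Lemma \ref{le:gap}, a basis of $V$ has a nonzero determinant at any $M$ distinct points of $\supp\rho$. It follows that almost every $M$-tuple of distinct points has exactly $\dim V'$ entries in $E$.

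On the other hand, $\rho$ is not carried by $M$ points. So the $(M+1)$-tuples of distinct points with first entry in $E$ and second entry outside $E$ form a set of positive measure. Deleting the first or the second entry gives two different counts, a contradiction. Hence $h=1$ and $\mu=\nu$.
\end{pf}

\begin{cor}[Radial kernels]\label{co:radial}
Let $\Omega$ be an interval, and let $\Phi$ be radial, totally positive and separate measures. Then $\mu_M$ is symmetric and its support contains both endpoints. In particular no Gauss--Legendre rule is optimal, and neither is interpolation at $M$ points.
\end{cor}
\begin{pf}
Reflections and translations of a measure preserve its eigenvalues. If an endpoint were missing from the support, a small translation would give a second maximizer. Interpolation at $M$ points is $\Lambda_M$ for a rule with $M$ nodes, whereas $\supp\mu_M$ has more than $M$ points.
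\end{pf}

\section{Rules with $M+1$ nodes}
The smallest possible optimal rules can be described explicitly. For $X=\{x_0<\dots<x_M\}$ let $s_i=(-1)^i$, and let
\[
g_X=\sum_{i=0}^Mc_ik_{x_i},\qquad c=A_X^{-1}s,
\]
be the interpolant of these alternating signs.

\begin{prop}[Alternation]\label{pr:alt}
Let $\Phi$ be totally positive. Then $s_ic_i>0$,
\[
\|g_X\|_\Phi^2=\sum_i|c_i|=\sum_{i,j}\big|(A_X^{-1})_{ij}\big|,\qquad a_M\geqslant\|g_X\|_\Phi^{-1}.
\]
The set $X$ is the support of a maximizer of $\tau_M$ if and only if
\begin{equation}\label{eq:test}
g_X(x)^2+\|g_X\|_\Phi^2\,\Pw_X(x)^2\leqslant1\qquad\forall x\in\Omega .
\end{equation}
In that case $a_M=\|g_X\|_\Phi^{-1}$, and the weights $w_i=|c_i|/\|g_X\|_\Phi^2$ are optimal.
\end{prop}
\begin{pf}
Write $g=g_X$. By the cofactor formula, $B=\diag(s)A_X^{-1}\diag(s)$ has nonnegative entries and a positive diagonal. Its row sums are the numbers $s_ic_i$, and $\|g\|_\Phi^2=s^Tc$. This gives the identities.

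For any positive weights on $X$, the nonnegative matrix $W^{-1/2}BW^{-1/2}$ has eigenvalues $1/\lambda_j$ and eigenvectors $(s_i\sqrt{w_i}\,u_j(x_i))_i$. Also, the leading space $V$ satisfies
\begin{equation}\label{eq:split}
\Pw_V^2=\Pw_X^2+u_{M+1}^2 .
\end{equation}

With the stated weights, $T_\mu g=g/\|g\|_\Phi^2$. The corresponding eigenvector $(\sqrt{w_i})_i$ is positive, so it belongs to the spectral radius. Hence $\tau_M(\mu)=\lambda_{M+1}=\|g\|_\Phi^{-2}$ and $u_{M+1}=\pm g/\|g\|_\Phi$. This proves the lower bound for $a_M$. If \eqref{eq:test} holds, then by \eqref{eq:split} the function $\Pw_V$ is maximal at each node, and Proposition \ref{pr:equiv} applies.

Conversely, let a maximizer have support $X$. Its eigenvalue $\lambda_{M+1}$ is simple by Lemma \ref{le:gap}. By the Perron--Frobenius theorem we may assume $s_iu_{M+1}(x_i)\geqslant0$. Since $\Pw_V=a_M$ on $X$, equation \eqref{eq:split} gives $u_{M+1}=a_Mg$. Then $\|g\|_\Phi=1/a_M$, and $\Pw_V\leqslant a_M$ becomes \eqref{eq:test}.
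\end{pf}

\section{The Gaussian kernel}
\begin{theorem}[Optimal Gaussian rule]\label{th:gauss}
Let $\Omega=[-1,1]$, $\Phi(x,y)=e^{-\varepsilon^2(x-y)^2}$, $\varepsilon>0$ and $M\geqslant1$.
\begin{enumerate}
\item The unique optimal measure $\mu_M$ is a symmetric rule with nodes at $\pm1$. Its number of nodes satisfies $N\geqslant\max(M+1,\,2\varepsilon/\sqrt\pi)$. It is the only rule for which the Power Function of $\Lambda_M$ is maximal at every node.
\item If $M\geqslant180000\,\varepsilon^2$, then $N=M+1$ and
\[
a_M^{-2}=\min_{X\subset[-1,1],\ |X|=M+1}\ \sum_{i,j}\big|(A_X^{-1})_{ij}\big| .
\]
The nodes form the unique minimizer, and the weights are proportional to the absolute row sums of $A_X^{-1}$.
\item There is an absolute constant $c>0$ such that $N\geqslant M+2$ whenever $M\leqslant c\,\varepsilon^2$.
\end{enumerate}
\end{theorem}

We prove the three parts in turn. Put $\alpha=2\varepsilon^2$. Let $\F$ be the Fock space of entire functions with finite norm
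\[
\|f\|^2=\frac\alpha\pi\int_{\mathbb C}|f(z)|^2e^{-\alpha|z|^2}\,dA(z).
\]
Its reproducing kernel is $e^{\alpha z\bar w}$, so $|f(z)|\leqslant e^{\alpha|z|^2/2}\|f\|$. Every $f\in\ns$ extends to an entire function, and $f\mapsto e^{\varepsilon^2z^2}f$ is an isometry onto the elements of $\F$ that are real on $\R$ \cite{SHS}. In particular $\ns$ and $\mathcal N_\Phi(\R)$ can be identified.

\subsection{Finiteness of the support}
\noindent\textbf{Proof of part 1:}
The argument for finiteness is the one used for capacity-achieving distributions in \cite{Smi}. The function $\sum_{j\leqslant M}u_j^2$ is entire, and it tends to zero at infinity along $\R$. On $\supp\mu_M$ it equals $1-a_M^2=\lambda_1+\dots+\lambda_M>0$. An infinite support would have an accumulation point and make this function constant, which is impossible.

Let $\nu$ be the uniform probability measure on $[-1,1]$. The Schur test gives $\lambda_1(\nu)\leqslant\sqrt\pi/(2\varepsilon)$. All traces equal one, so
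\[
1-\frac{M\sqrt\pi}{2\varepsilon}\leqslant\tau_M(\nu)\leqslant\tau_M(\mu_M)\leqslant1-\frac MN .
\]
Thus $N\geqslant2\varepsilon/\sqrt\pi$. The other claims follow from Theorem \ref{th:tp}, Corollary \ref{co:radial} and Proposition \ref{pr:equiv}.\hfill\qedsymbol

\subsection{Small shape parameters}
In this subsection $R:=\sqrt{M/\alpha}\geqslant300$, which is the hypothesis of part 2, and $D$ is the disk $|z|\leqslant13$. We will verify \eqref{eq:test} by counting zeros in $D$.

Suppose that $h\in\F$ is divisible by a monic polynomial $p$ of degree $M$ whose zeros have modulus at most $L<R$. Since $\alpha R^2=M$, the maximum principle gives
\begin{equation}\label{eq:max}
|(h/p)(z)|\leqslant\frac{e^{M/2}\|h\|}{(R-L)^M},\qquad|z|\leqslant R .
\end{equation}

\begin{lemma}[Division]\label{le:div}
If $h\in\F$ has at least $M$ zeros in $D$, counted with multiplicity, and $y$ is one of them, then $\|h/(z-y)\|\leqslant6\|h\|/R$.
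\end{lemma}
\begin{pf}
Let $r=R/4+13$. Apply \eqref{eq:max} with $L=13$ and with $y$ among the zeros of $p$. For $|z|\leqslant r$ we get
\[
\left|\frac{h(z)}{z-y}\right|\leqslant\left(\frac{\sqrt e\,(r+13)}{R-13}\right)^M\frac{\|h\|}{r+13}\leqslant\frac{4\|h\|}R .
\]
For $|z|>r$ the left-hand side is at most $4|h(z)|/R$. The norm of $\F$ is taken with respect to a probability measure, so $\|h/(z-y)\|^2\leqslant32\|h\|^2/R^2$.
\end{pf}

Now fix $X=\{x_0<\dots<x_M\}\subset[-1,1]$, and put $g=g_X$ and $G=e^{\varepsilon^2z^2}g$. Then $G$ is orthogonal to every element of $\F$ that vanishes on $X$. Choose a zero $y_j$ of $g$ in each interval $(x_{j-1},x_j)$, and let $Y=\{y_1,\dots,y_M\}$. Let $p_X$ and $p_Y$ be the monic polynomials with zeros $X$ and $Y$. Because the zeros interlace,
\begin{equation}\label{eq:frac}
\frac{p_Y}{p_X}=\sum_{i=0}^M\frac{n_i}{z-x_i},\qquad\frac{p_X}{p_Y}=z-b-\sum_{j=1}^M\frac{m_j}{z-y_j},
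\end{equation}
with $n_i>0$ and $m_j>0$. Expanding at infinity shows that $\sum_in_i=1$, and that $b$ and $\sum_jm_j$ are the mean and the variance of $\sum_in_i\delta_{x_i}$. So $|b|\leqslant1$ and $\sum_jm_j\leqslant1$.

\begin{lemma}[Domination]\label{le:dom}
If $f\in\F$ vanishes on $Y$, then
\[
\|G\|\,|(f/p_Y)(z)|\leqslant2\,\|f\|\,|(G/p_Y)(z)|\qquad\forall z\in D .
\]
\end{lemma}
\begin{pf}
Suppose this fails at $z_0\in D$. Then there is $t\in\mathbb C$ with $\|tf\|<\|G\|/2$ such that $(G-tf)/p_Y$ vanishes at $z_0$. Put $h_0=G-tf$, so that $|(h_0,G)|>\|G\|^2/2$.

The function $h=h_0/(z-z_0)$ is entire and vanishes on $Y$. Lemma \ref{le:div} gives $\|h\|\leqslant9\|G\|/R$ and $\|h/(z-y_j)\|\leqslant\|h\|$. By \eqref{eq:frac},
\[
h_0=\frac{p_X}{p_Y}\,h+(b-z_0)\,h+\sum_jm_j\frac h{z-y_j}.
\]
The first term on the right lies in $\F$, since all the others do. It vanishes on $X$ and is therefore orthogonal to $G$. Hence
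\[
|(h_0,G)|\leqslant15\,\|h\|\,\|G\|\leqslant\frac{135}R\|G\|^2<\frac12\|G\|^2,
\]
a contradiction.
\end{pf}

\noindent\textbf{Proof of part 2:}
We have $2\leqslant\|g_X\|_\Phi\|k_{x_i}-k_{x_{i+1}}\|_\Phi$, so $\|g_X\|_\Phi\to\infty$ when two nodes merge. Thus $\|g_X\|_\Phi$ has a minimizer. Let $X$ be any minimizer. The derivative of $s^TA_X^{-1}s$ with respect to $x_i$ is $-2c_ig'(x_i)$, and $c_i\neq0$. Hence $g'(x_i)=0$ at each node in $(-1,1)$.

Let $\{v_l\}$ be an orthonormal basis, real on $\R$, of the space of elements of $\F$ that vanish on $X$. Define the entire functions
\[
K(z)=\sum_lv_l(z)^2,\qquad F(z)=G(z)^2+\|G\|^2K(z)-e^{\alpha z^2}.
\]
On $[-1,1]$ we have $F=e^{\alpha x^2}\big(g^2+\|g\|_\Phi^2\Pw_X^2-1\big)$. We compare $F$ with $G^2$ on the circle $\partial D$.

First we bound $G$ from below. Since $|G(x_0)|\geqslant1$ and $|p_Y(x_0)|\leqslant2^M$, inequality \eqref{eq:max} with $L=1$ gives
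\[
\|G\|\geqslant\left(\frac{R-1}{2\sqrt e}\right)^M .
\]
Next, $|p_Y(z)|\leqslant(|z|+1)^M$ and $\|z^M\|^2=M!/\alpha^M\leqslant R^{2M}$. Minkowski's inequality with exponent $2M$ yields $\|p_Y\|\leqslant(R+1)^M$. So $\|G\|/\|p_Y\|\geqslant4^{-M}$, and Lemma \ref{le:dom} with $f=p_Y$ gives $|G/p_Y|\geqslant4^{-M}/2$ on $D$. In particular $G$ has exactly $M$ zeros in $D$. On $\partial D$ we have $|p_Y|\geqslant12^M$, and therefore
\begin{equation}\label{eq:r1}
|G|^2\geqslant\frac{9^M}4,\qquad|e^{\alpha z^2}|\leqslant e^{169M/R^2}<\frac12|G|^2 .
\end{equation}

Now we bound $K$. Let $f\in\F$ vanish on $X$, with $\|f\|=1$. The function $h=fp_Y/p_X=\sum_in_if/(z-x_i)$ vanishes on $Y$, and $\|h\|\leqslant6/R$ by Lemma \ref{le:div}. On $\partial D$ we have $|p_X/p_Y|\leqslant15$ by \eqref{eq:frac}. Lemma \ref{le:dom} then gives
\[
\|G\|\,|f|=\|G\|\,|p_X|\,|h/p_Y|\leqslant\frac{180}R|G|\leqslant\frac35|G| .
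\]
The supremum of $|f(z)|^2$ over such $f$ is $\sum_l|v_l(z)|^2$. Hence
\begin{equation}\label{eq:r2}
\|G\|^2|K|\leqslant\frac9{25}|G|^2\qquad\text{on }\partial D .
\end{equation}

By \eqref{eq:r1} and \eqref{eq:r2}, $|F-G^2|<|G|^2$ on $\partial D$. So $F(13)>0$, and by Rouch\'e's theorem $F$ has exactly $2M$ zeros in $D$. Every node is a zero of $F$. Every node in $(-1,1)$ is a multiple zero, because $g'$ vanishes there and $\Pw_X^2$ has a minimum there. This already accounts for at least $2(M-1)+2=2M$ zeros. Consequently $x_0=-1$ and $x_M=1$ are simple zeros, the other nodes are double zeros, and $F$ has no further zero in $D$.

Thus $F$ changes sign on $[-13,13]$ exactly at $\pm1$. Since $F(13)>0$, we obtain $F\leqslant0$ on $[-1,1]$, which is \eqref{eq:test}. Proposition \ref{pr:alt} and the uniqueness of $\mu_M$ give all the claims.\hfill\qedsymbol

\subsection{Large shape parameters}
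The idea is that \eqref{eq:test} limits how fast $g_X$ can oscillate. When $M$ is much smaller than $\varepsilon^2$, this leaves no room for $M+1$ alternations.

\medskip
\noindent\textbf{Proof of part 3:}
We write $C$ for absolute constants, and we choose $c$ small at the end. Since $1\leqslant M\leqslant c\,\varepsilon^2$, the parameter $\varepsilon$ is then large. Suppose that $N=M+1$. By part 1, $M\geqslant\varepsilon/2$. Let $X$ be the set of nodes and $g=g_X$. By Proposition \ref{pr:alt}, inequality \eqref{eq:test} holds and $X$ minimizes $\|g_X\|_\Phi$. In particular $|g|\leqslant1$ on $[-1,1]$, so $g'$ vanishes at the interior nodes.

\textit{Step 1: the norm of $g$.} Consider $M+1$ equally spaced points with step $h=2/M$. Their kernel matrix is a Toeplitz matrix. By Poisson summation its symbol is
\[
\frac{\sqrt\pi}{\varepsilon h}\sum_{l\in\mathbb Z}e^{-(\theta+2\pi l)^2/(4\varepsilon^2h^2)}\geqslant\frac{\sqrt\pi}{\varepsilon h}\,e^{-\pi^2/(4\varepsilon^2h^2)},
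\]
and this bounds its least eigenvalue from below. By minimality, $1\leqslant\|g\|_\Phi^2\leqslant3\varepsilon\,e^{M^2/\varepsilon^2}$. Put $\kappa=1+\log\|g\|_\Phi^2$ and $\beta=\sqrt{\alpha\kappa}$. Then
\begin{equation}\label{eq:beta}
\beta\leqslant C\big(M+\varepsilon\sqrt{\log\varepsilon}\,\big).
\end{equation}
So $\beta/\alpha$ is as small as we wish when $c$ is small.

\textit{Step 2: the frequencies of $g$.} Let $\gamma$ be the centred normal law of variance $\alpha$, so that $\Phi(x,y)=\int e^{i\xi(x-y)}d\gamma(\xi)$. The complexified native space consists of the functions $\int e^{i\xi x}q(\xi)\,d\gamma(\xi)$, with norm $\|q\|_{L_2(\gamma)}$. For $g$ we have $q(\xi)=\sum_jc_je^{-i\xi x_j}$, and $|q|\leqslant\sum_j|c_j|=\|g\|_\Phi^2$. Hence the probability measure $d\omega=|q|^2d\gamma/\|g\|_\Phi^2$ satisfies $\omega\leqslant\|g\|_\Phi^2\,\gamma$. By Jensen's inequality,
\[
\int e^{\xi^2/(4\beta^2)}d\omega\leqslant\Big(\int e^{\xi^2/(4\alpha)}d\omega\Big)^{1/\kappa}\leqslant\big(\sqrt2\,\|g\|_\Phi^2\big)^{1/\kappa}\leqslant e .
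\]
For $|\eta|\leqslant\alpha/\beta$, a shift of the variable $\xi$ now gives
\begin{equation}\label{eq:mod}
\frac{\|e^{i\eta x}g'\|_\Phi^2}{\|g\|_\Phi^2}=\int\xi^2e^{(2\xi\eta+\eta^2)/(2\alpha)}d\omega\leqslant\sqrt e\int\xi^2e^{|\xi|/\beta}d\omega\leqslant C\beta^2 .
\end{equation}

\textit{Step 3: nodes away from the endpoints.} Let $J=\lfloor2\alpha/(\pi\beta)\rfloor\geqslant2$, $\delta=2/J$ and $\nu=\pi/\delta$. Then $\nu\leqslant\alpha/\beta$ and $\delta\leqslant C\beta/\alpha$. For $1\leqslant j\leqslant J-1$ put $t_j=-1+j\delta$ and
\[
S_j(x)=\frac{\sin\nu(x-t_j)}{\nu(x-t_j)}=\frac1{2\nu}\int_{-\nu}^\nu e^{i\eta(x-t_j)}d\eta .
\]
The products $S_jg'$ are Fourier coefficients of the Hilbert-space-valued function $\eta\mapsto e^{i\eta x}g'$ on $[-\nu,\nu]$. Bessel's inequality and \eqref{eq:mod} yield
\[
\sum_j\|S_jg'\|_\Phi^2\leqslant C\beta^2\|g\|_\Phi^2 .
\]
Since $S_j(\pm1)=0$, each $S_jg'$ vanishes on $X$. By \eqref{eq:test}, on $[-1,1]$,
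\[
|S_jg'|\leqslant\|S_jg'\|_\Phi\,\Pw_X\leqslant\frac{\|S_jg'\|_\Phi}{\|g\|_\Phi}\sqrt{1-g^2}.
\]
We have $S_j\geqslant2/\pi$ for $|x-t_j|\leqslant\delta/2$, and these windows cover $I=[-1+\delta/2,\,1-\delta/2]$. By the Cauchy--Schwarz inequality,
\[
\int_I\frac{|g'|}{\sqrt{1-g^2}}\,dx\leqslant\frac{\pi\delta}2\sum_j\frac{\|S_jg'\|_\Phi}{\|g\|_\Phi}\leqslant C\sqrt\delta\,\beta .
\]
Between consecutive nodes $g$ passes from $\pm1$ to $\mp1$, which contributes at least $\pi$ to the integral. So $I$ contains at most $1+C\beta^{3/2}\alpha^{-1/2}$ nodes.

\textit{Step 4: nodes near the endpoints.} We have $|g(\pm1)|=1$, and the pointwise bound in $\F$ gives $|g(z)|\leqslant\|g\|_\Phi\,e^{\alpha(\operatorname{Im}z)^2}$. Apply Jensen's formula on the disks of radius $\delta$ about $\pm1$. Within distance $\delta/2$ of either endpoint, $g$ has at most
\[
\frac{\log\|g\|_\Phi+\alpha\delta^2}{\log2}\leqslant\frac{C\beta^2}\alpha\leqslant C\beta^{3/2}\alpha^{-1/2}
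\]
zeros. The number of nodes there exceeds this by at most one.

Adding the counts and using \eqref{eq:beta}, we obtain
\[
M+1\leqslant3+\frac{C\beta^{3/2}}\varepsilon\leqslant3+C\sqrt c\,M+C\sqrt\varepsilon\,(\log\varepsilon)^{3/4}.
\]
Since $M\geqslant\varepsilon/2$ and $\varepsilon\geqslant c^{-1/2}$, this is false when $c$ is small enough.\hfill\qedsymbol

\chapter{Examples}\label{ch:examples}
The following three cases can be settled by hand. They concern the size of the threshold in Theorem \ref{th:gauss}, the need for general measures in Theorem \ref{th:tp}, and the restriction to one dimension.

\section{The Gaussian with one basis function}
\begin{prop}
For the Gaussian on $[-1,1]$ and $M=1$, the optimal rule has two nodes if and only if $\cosh(2\varepsilon^2)\leqslant e^{\varepsilon^2}$, that is, $\varepsilon^2\leqslant0.609\dots$. In that case $a_1^2=(1-e^{-4\varepsilon^2})/2$.
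\end{prop}
\begin{pf}
By Corollary \ref{co:radial}, the only candidate is $(\delta_{-1}+\delta_1)/2$. Its first basis function is proportional to $e^{-\varepsilon^2x^2}\cosh(2\varepsilon^2x)$. The rule is optimal exactly when this function is minimal on $[-1,1]$ at $\pm1$. Its logarithm is a concave function of $x^2$, so it suffices to compare $x=0$ with $x=1$. The width is then given by $a_1^2=\lambda_2$.
\end{pf}

At least for $M=1$, the constant in part 2 of Theorem \ref{th:gauss} is thus far larger than necessary.

\section{The exponential kernel}
\begin{prop}
Let $\Omega$ be an interval and $\Phi(x,y)=e^{-\varepsilon|x-y|}$. For every $M\geqslant1$ we have $\supp\mu_M=\Omega$, and the optimal space has a constant Power Function. In particular no finite rule is optimal.
\end{prop}
\begin{pf}
The support contains both endpoints. If it is not all of $\Omega$, it has a gap $(p,q)$ with $p,q\in\supp\mu_M$. On this gap $u_j''=\varepsilon^2u_j$. The function $U=\sum_{j\leqslant M}u_j^2$ therefore satisfies
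\[
U''=2\sum_{j\leqslant M}\big(u_j'^2+\varepsilon^2u_j^2\big)>0 .
\]
But $U=1-\Pw_V^2$ attains its minimum over $\Omega$ at both $p$ and $q$. This contradicts strict convexity.
\end{pf}

\section{Three points in the plane}
\begin{prop}\label{pr:triangle}
Let $\Omega\subset\R^2$ consist of the vertices of an equilateral triangle. Let $\Phi$ be radial, with value $1$ on the diagonal and value $b\in(0,1)$ at distinct vertices. For $M=2$ no measure is optimal, and $a_2^2>\max_\mu\tau_2(\mu)$.
\end{prop}
\begin{pf}
A two-dimensional space has the form $V=f^\perp$, and then $\Pw_V=|f|/\|f\|_\Phi$. Normalize $f$ so that its vector of values $s$ has $\|s\|_\infty=1$. The error is $1/\|f\|_\Phi$, where
\[
\|f\|_\Phi^2=s^TA_\Omega^{-1}s=\frac1{1-b}\Big(\|s\|_2^2-\frac b{1+2b}\,(s_1+s_2+s_3)^2\Big).
\]
This strictly convex function is maximal on the cube only at vertices, namely those with $s_1+s_2+s_3=\pm1$. Hence
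\[
a_2^2=\frac{1-b}{3-b/(1+2b)}>\frac{1-b}3 .
\]
Moreover every optimal space has $\Pw_V\equiv a_2$; a space of lower dimension is handled by enlarging it. An optimal measure would therefore satisfy $\tau_2(\mu)=\int\Pw_V^2\,d\mu=a_2^2$. By concavity and symmetry, however, $\tau_2$ is largest for equal weights, where it equals $(1-b)/3$.
\end{pf}

\chapter{Conclusions and further work}
The weights of a weighted SVD basis can be treated as free parameters. For totally positive kernels on the line, maximizing the sum of the discarded eigenvalues yields the unique optimal space for the uniform norm. The linear width is then the value of a concave maximization problem. For the Gaussian on $[-1,1]$ the solution is a finite rule, and its size drops to $M+1$ when $M$ is of order $\varepsilon^2$.

Only the order of this threshold is determined here. We do not know its best constant, whether there is a single transition point, or how many nodes are needed below it.

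Exact optimality is proved only under the gap condition of Proposition \ref{pr:equiv}. We have not verified that condition for the inverse multiquadric, nor for the square and the disk used in \cite{San}. In these cases Theorem \ref{th:general} applies, and it would be interesting to know for which $M$ its loss factor can be removed.

Finally, we have not studied the numerical computation of the optimal rule. Since $\tau_M$ is concave and $\|\Pw_V\|_\infty^2-\tau_M(\mu)$ bounds its distance from the maximum, methods that add a node where the Power Function is largest are natural candidates.

\end{document}
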